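# Minimal Decompositions into Complex Exponentials: A Short Self-Contained Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among the real measures on the circle with prescribed Fourier coefficients of orders $-M,\dots,M$, where $M\ge1$, some measure of least total variation is supported on at most $2M$ points. The minimizer is unique exactly when the Toeplitz matrix of the data is neither positive definite nor negative definite, and a semidefinite program describes all the minimizers. We give a short proof of this theorem of Condat, using one supporting hyperplane in finite dimension and one annihilating polynomial. Carathéodory's theorem on positive semidefinite Toeplitz matrices, on which the earlier proofs depend, is obtained along the way.

**keywords:** atomic norm, trigonometric moments, total variation norm, Toeplitz matrix, annihilating polynomial

## 1 Introduction

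A vector can be written in many ways as a combination of sampled complex exponentials, and it is natural to ask for a combination whose amplitudes have the least absolute sum. Condat [1, Propositions 1 and 2] settled the existence, uniqueness and size of such a combination for real amplitudes. We prove his result in full by a more elementary route, keeping his notation.

Fix an integer $M\ge1$. Let $\mathbb T$ be the unit circle and $\mathrm j=\sqrt{-1}$. The data belong to the real vector space
$$\mathbb V=\{(v_m)_{m=-M}^M\in\mathbb C^{2M+1}: v_{-m}=v_m^*\},\qquad \langle u,v\rangle=\sum_m u_mv_m^*.$$
The *atom* at $z\in\mathbb T$ is $\mathrm a(z)=(z^{-m})_{m=-M}^M$. All measures are finite real Borel measures on $\mathbb T$, and the zero measure counts as both positive and negative. The *points* of a measure are those of its support. We write $\mu=\mu^+-\mu^-$ for the Jordan decomposition and $\|\mu\|_{\rm TV}=\mu^+(\mathbb T)+\mu^-(\mathbb T)$.

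A measure $\mu$ *explains* $v$ if $\mathcal F\mu:=\int\mathrm a(z)\,\mathrm d\mu(z)$ equals $v$. It is *minimal* for $v$ if it attains the atomic norm
$$\|v\|_{\rm a}:=\inf\{\|\mu\|_{\rm TV}:\mathcal F\mu=v\}.$$
We take $v\neq0$; for $v=0$, the only minimal measure is zero. Finally, $\mathrm T(v)=(v_{l-k})_{k,l=0}^M$ is the Hermitian Toeplitz matrix of $v$.

We know of two earlier proofs. Both rest on Carathéodory's theorem [3, 4], by which $\mathrm T(v)\succcurlyeq0$ implies that $v$ is explained by a positive measure with $\operatorname{rank}\mathrm T(v)$ points. Condat analyzes a semidefinite program and transfers the conclusions to measures through that theorem, referring to [5] for its existence part. Debarre, Denoyelle and Fageot [2], whose work is the closest to ours, prove the statements about measures with a dual certificate. To link the certificate to $\mathrm T(v)$, they use the Fejér–Riesz factorization, the extension of positive functionals and the Riesz–Markov theorem, and they also quote the Carathéodory–Fejér–Pisarenko decomposition. Carathéodory's theorem can alternatively be proved by diagonalizing a unitary matrix, as in [6], but this is still a separate argument to be added to either proof.

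We remove this layer by reversing the order of deduction. The signed problem is always feasible, so we solve it first. If a minimal measure has a negative part, then its positive part has at most $M$ points. The polynomial vanishing at these points is then a negative direction for $\mathrm T(v)$. Hence $\mathrm T(v)\succcurlyeq0$ forces minimal measures to be positive. The same polynomial argument gives uniqueness.

The individual tools are classical. Supporting hyperplanes of the moment curve and the counting of double zeros go back to Carathéodory [3]; see also [7]. Their use for signed measures appears in [8, 9] and in [2, Propositions 1 and 2]. The annihilating polynomial is Prony's, and it is applied to positive measures in [1, Remark 12]. Our contribution is to apply it to the positive part of a signed minimizer, so that a single argument yields the theorems of Carathéodory and Condat together.

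Sections 2 and 3 set up the two tools. Section 4 treats positive semidefinite data, and Section 5 states and proves the theorem.

## 2 Minimal measures and their supports

We use two general facts about finite-dimensional spaces: the convex hull of a compact set is compact, and a convex set has a supporting hyperplane at each boundary point [10, Theorem 17.2 and Corollary 11.6.1].

**Proposition 1.** *A minimal measure for $v$ exists. There are disjoint sets $S^+,S^-\subset\mathbb T$, each equal to $\mathbb T$ or having at most $M$ points, such that $\mu^\pm$ is concentrated on $S^\pm$ for every minimal $\mu$.*

*Proof:* Let $B$ be the convex hull of $\{\pm\mathrm a(z):z\in\mathbb T\}$, a compact symmetric set. The atoms span $\mathbb V$, because $\langle u,\mathrm a(z)\rangle=\sum_m u_mz^m$ vanishes on $\mathbb T$ only if $u=0$. So $0$ is interior to $B$, and $v/t$ lies on the boundary of $B$ for some $t>0$. Since $v\in tB$, a measure of norm at most $t$ explains $v$.

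A supporting hyperplane at $v/t$ gives $u\in\mathbb V$ with $\langle u,v\rangle=t$ and $\langle u,\cdot\rangle\le1$ on $B$. Thus $p(z):=\langle u,\mathrm a(z)\rangle$ takes values in $[-1,1]$. Every $\mu$ explaining $v$ satisfies $\int p\,\mathrm d\mu=t$, whence
$$\|\mu\|_{\rm TV}-t=\int(1-p)\,\mathrm d\mu^++\int(1+p)\,\mathrm d\mu^-\ \ge\ 0 .$$
Therefore $\|v\|_{\rm a}=t$ is attained, and for minimal $\mu$, the part $\mu^\pm$ is concentrated on $S^\pm:=\{p=\pm1\}$.

If $S^+\ne\mathbb T$, then $z^M(1-p(z))$ is a nonzero polynomial of degree at most $2M$. Each point of $S^+$ is a multiple root, because the nonnegative function $\theta\mapsto1-p(\mathrm e^{\mathrm j\theta})$ has zero derivative wherever it vanishes. So $S^+$ has at most $M$ points. The same reasoning applies to $S^-$. □

## 3 Toeplitz matrices and annihilating polynomials

Put $b(z)=(1,z,\dots,z^M)^{\rm T}$, so that $\mathrm T(\mathrm a(z))=b(z)b(z)^{\rm H}$. As $h$ ranges over $\mathbb C^{M+1}$, the function $H(z):=h^{\rm H}b(z)$ ranges over all polynomials of degree at most $M$, and
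$$h^{\rm H}\,\mathrm T(\mathcal F\mu)\,h=\int|H|^2\,\mathrm d\mu. \tag{1}$$

**Proposition 2.**

(a) *If $\mathrm T(\mathcal F\mu)\succcurlyeq0$ and $\mu^+$ has at most $M$ points, then $\mu$ is positive.*

(b) *If $\mu$ is positive with $K\le\infty$ points, then $\mathrm T(\mathcal F\mu)\succcurlyeq0$ and its rank is $\min(K,M+1)$.*

*Proof:* (a) Let $S$ be the support of $\mu^+$ and take $H(z)=\prod_{s\in S}(z-s)$. Then (1) gives $0\le-\int|H|^2\,\mathrm d\mu^-$, so $\mu^-$ is concentrated on $S$. But $\mu^-$ has no mass where $\mu^+$ has a point mass. Hence $\mu^-=0$.

(b) By (1), the matrix is positive semidefinite, and $h$ is in its kernel exactly when $H$ vanishes on the support of $\mu$. These polynomials form a space of dimension $\max(M+1-K,0)$. □

## 4 The positive semidefinite case

**Proposition 3.** *If $\mathrm T(v)\succcurlyeq0$, the minimal measures are exactly the positive measures explaining $v$. In particular, a positive measure explains $v$.*

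*Proof:* Let $\mu$ be minimal. If $S^+=\mathbb T$, then $S^-$ is empty and $\mu$ is positive; otherwise, $\mu$ is positive by Proposition 2(a). All positive measures explaining $v$ have the same norm $v_0$, so they are all minimal. □

For definite matrices, we recover the construction of [11, Remark 2.1] and [1, Remark 11], which is the classical Szegő quadrature.

**Proposition 4.** *Suppose that $V=\mathrm T(v)$ is positive definite, and set $\kappa(w,z)=b(w)^{\rm H}V^{-1}b(z)$. For each $w\in\mathbb T$, exactly one positive measure with $M+1$ points, one of which is $w$, explains $v$. Its other points are the roots of the polynomial $\kappa(w,\cdot)$, and its mass at each of its points $z$ is $1/\kappa(z,z)$.*

*Proof:* Let $c=1/\kappa(w,w)>0$. The Cauchy–Schwarz inequality for the form $V$ gives $c\,|b(w)^{\rm H}h|^2\le h^{\rm H}Vh$, with equality at $h=V^{-1}b(w)$. So $\mathrm T(v-c\,\mathrm a(w))$ is positive semidefinite and singular. By Propositions 3 and 2(b), a positive measure with at most $M$ points explains $v-c\,\mathrm a(w)$. Adding $c\,\delta_w$ yields a positive measure explaining $v$ with at most $M+1$ points. It has exactly $M+1$, since $V$ has full rank.

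For any such measure $\sum_{k=0}^Mc_k\delta_{z_k}$, we have $V=Q\operatorname{diag}(c_k)\,Q^{\rm H}$, where $Q$ is the square matrix with columns $b(z_k)$. Hence $Q$ is invertible and $Q^{\rm H}V^{-1}Q=\operatorname{diag}(1/c_k)$. That is, $\kappa(z_k,z_k)=1/c_k$ and $\kappa(z_k,z_l)=0$ for $k\ne l$. Since $\kappa(w,\cdot)$ is nonzero and of degree at most $M$, this determines the measure. □

## 5 Arbitrary data

Consider the semidefinite program
$$\underset{x\in\mathbb V}{\text{minimize}}\ \ 2x_0-v_0\quad\text{s.t.}\quad \mathrm T(x)\succcurlyeq0,\quad \mathrm T(x-v)\succcurlyeq0. \tag{2}$$
Since $\operatorname{tr}\mathrm T(x)=(M+1)x_0$, it amounts to minimizing $\operatorname{tr}X$ over the Hermitian Toeplitz matrices with $X\succcurlyeq0$ and $X\succcurlyeq\mathrm T(v)$.

**Theorem** (Condat [1, Propositions 1 and 2]). *Let $M\ge1$, let $v\in\mathbb V$ be nonzero, and set $V=\mathrm T(v)$.*

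(i) *If $V$ is neither positive definite nor negative definite, there is exactly one minimal measure. Its positive and negative parts have at most $M$ points each.*

(ii) *If $V$ is positive definite, the minimal measures are the positive measures explaining $v$. Infinitely many of them have exactly $M+1$ points, and Proposition 4 constructs all of these. If $V$ is negative definite, the same holds with the signs reversed.*

(iii) *The program (2) has a unique solution $v^+$. Put $v^-=v^+-v$ and $V^\pm=\mathrm T(v^\pm)$. The minimal measures are exactly the differences $\alpha-\beta$ of positive measures explaining $v^+$ and $v^-$, respectively, and $(\alpha,\beta)$ is then the Jordan decomposition. Moreover,*
$$\|v\|_{\rm a}=2v_0^+-v_0=v_0^++v_0^-=\frac{\operatorname{tr}V^++\operatorname{tr}V^-}{M+1}.$$

(iv) *Some minimal measure has $K^+=\operatorname{rank}V^+$ points of positive mass, $K^-=\operatorname{rank}V^-$ points of negative mass and no others, with $K^++K^-\le2M$. The pair $(V^+,V^-)$ is $(V,0)$ if $V\succcurlyeq0$ and $(0,-V)$ if $V\preccurlyeq0$. Otherwise, both matrices are singular.*

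*Proof:* (i) Let $\mu,\mu'$ be minimal. If neither $S^+$ nor $S^-$ is $\mathbb T$, both sets have at most $M$ points. If $S^+=\mathbb T$, then $\mu$ and $\mu'$ are positive, so $V\succcurlyeq0$; as $V$ is not definite, each has at most $M$ points by Proposition 2(b). The case $S^-=\mathbb T$ is symmetric.

In every case, $\mu^\pm$ have at most $M$ points each, and $\nu=\mu-\mu'$ has at most $2M$ points. Exchanging $\mu$ and $\mu'$ if necessary, we may assume that $\nu^+$ has at most $M$ points. Since $\mathcal F\nu=0$, Proposition 2(a) shows that $\nu$ is positive. Its mass is zero, so $\nu=0$.

(ii) Apply Propositions 3 and 4 to $v$ or $-v$. The measures of Proposition 4 have finite supports that cover $\mathbb T$, so there are infinitely many.

(iii) Let $x$ be feasible for (2). By Proposition 3, there are positive measures $\alpha,\beta$ explaining $x$ and $x-v$. For any such pair,
$$\|v\|_{\rm a}\le\|\alpha-\beta\|_{\rm TV}\le\alpha(\mathbb T)+\beta(\mathbb T)=2x_0-v_0 .$$
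Equality holds throughout exactly when $\alpha-\beta$ is minimal with Jordan decomposition $(\alpha,\beta)$. Conversely, for any minimal $\mu$, the vector $\mathcal F\mu^+$ is feasible and has cost $\|v\|_{\rm a}$. So (2) has value $\|v\|_{\rm a}$, and its solutions are the vectors $\mathcal F\mu^+$ with $\mu$ minimal. This vector does not depend on $\mu$: in case (i), $\mu$ is unique, and in case (ii), the vector is $v$ or $0$ according to the sign of $V$. Hence $\mathcal F\mu^\pm=v^\pm$ for every minimal $\mu$, and the equality case above gives the remaining assertions.

(iv) Take the measure $\mu$ of (i), or one with $M+1\le2M$ points from (ii). By Proposition 2(b), $\mu^\pm$ has exactly $\operatorname{rank}V^\pm$ points. If $V$ is semidefinite, Proposition 3, applied to $v$ or $-v$, gives the stated pair. Otherwise, (i) bounds both ranks by $M$. □

**Remark 1.** Carathéodory's theorem is the case $V\succcurlyeq0$. By (iv), a positive measure with $\operatorname{rank}V$ points explains $v$. By (i) and Proposition 3, it is the only positive measure that does so when $V$ is singular.

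## 6 Conclusion

A supporting hyperplane bounds the number of points of a minimal measure that takes both signs, and an annihilating polynomial converts this bound into information on the Toeplitz matrix. These two steps give the characterization of minimal measures and the semidefinite formula for the atomic norm, without any prior solution of the positive moment problem.
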